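# Embedding Edit Distance into Hamming Distance with Poly(log log n) Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study encodings of binary strings of length at most $n$ that have polynomial length, can be decoded, and change in few bits when the string is edited. Jowhari (ESA 2012) gave a randomized encoding in which $k$ edits change $O(k\log n\log^* n)$ bits, and asked for $o(\log n)$ bits per edit. The random walk of Chakraborty, Goldenberg and Koucký changes $O(k^2)$ bits with constant probability, which is an improvement only for small $k$.

We give a randomized encoding in which $k$ edits change $k\cdot(\log\log n)^{O(1)}$ bits. This holds for every $k$, every pair of strings and every value of the $O(\log n)$-bit seed, even if moving a block counts as one edit. Encoding and decoding take polynomial time, and each string is decoded correctly with probability at least $1-1/n$.

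For output length $m$ between $n\log^7 n$ and $n^2$, we show that the best number of changed bits per edit for a randomized encoding is $\log n/\log(m/n)$, up to a factor $(\log\log n)^{O(1)}$. We also give a deterministic injective encoding of polynomial length in which an edit changes $(\log n)^{O(1)}$ bits. Our encodings may contract distances, and they are not streaming algorithms.

## 1 Introduction

Write $\Delta_e(x,y)$ for the *edit distance* of two binary strings, the least number of insertions, deletions and substitutions that turn one into the other. Write $\Delta_H$ for the *Hamming distance*. A map $f$ has *expansion* $C$ if $\Delta_H(f(x),f(y))\le C\cdot\Delta_e(x,y)$ for all $x,y$.

We look for maps of small expansion such that $f(x)$ has polynomial length and determines $x$. Both requirements matter: a constant map has expansion 0, and giving every string its own coordinate has expansion 2. A map that meets both turns edit errors into Hamming errors, without knowing how many errors there will be. Tools for Hamming distance then apply to edits, most notably in *document exchange*, where Alice sends her string to Bob, who holds a nearby one.

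Jowhari [Jow12] obtained a randomized map with expansion $O(\log n\log^*n)$ and asked whether $o(\log n)$ is possible with efficient encoding and decoding. The question is Problem 59 of the 2012 Dortmund workshop [DW12]. Chakraborty, Goldenberg and Koucký [CGK15] showed that strings at distance $k$ can be mapped to distance $O(k^2)$ with constant probability. This answers the question for $k=o(\log n)$. To our knowledge, no bound of the form $o(k\log n)$ was known for all $k$.

### 1.1 Our Main Result

Our bounds hold for a richer set of operations. A *block edit* is a substitution of one bit, an insertion or deletion of at most $\log n$ consecutive bits, or a move of a substring of any length. Let $\Delta_b(x,y)$ be the least number of block edits that turn $x$ into $y$ through strings of length at most $n$. Performing deletions first shows that $\Delta_b\le\Delta_e$. Throughout, $n$ is sufficiently large and
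$$\kappa=(\log\log n)^5(\log^*n)^2 .$$

**Theorem 1.1.** *There are $\ell=O(\log n)$, $m=n^{O(1)}$, a function $f:\{0,1\}^{\le n}\times\{0,1\}^\ell\to\{0,1\}^m$ and a decoder such that:*

1. *For all $x,y$ and all $r$, $\ \Delta_H(f(x,r),f(y,r))\le O(\kappa)\cdot\Delta_b(x,y)$.*
2. *For every $x$, the decoder recovers $x$ from $f(x,r)$ and $r$ with probability at least $1-1/n$ over $r$.*

*Both $f$ and the decoder are computed by uniform polynomial-time algorithms.*

This answers Jowhari's question for randomized maps at all distances, with an exponentially smaller expansion than his. As in [CGK15], the map can be made injective for every $r$: append a padded copy of $x$ when decoding fails, and zeros otherwise. Item 1 then holds for each pair with probability at least $1-2/n$.

The output of [CGK15] has linear length. The next theorem shows that a longer output is the price of small expansion, and determines that price.

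**Theorem 1.2.**

1. *Let $n\log^7n\le m\le n^2$. Theorem 1.1 holds with output length $m$, seed length $O(\log n\log\log n)$, decoding probability $1-1/\log n$, and with $O(\kappa)$ replaced by*
$$O\Big(\kappa\log\log n\cdot\frac{\log n}{\log(m/n)}\Big).$$
2. *Let $m\ge n$. Let $f(\cdot,r):\{0,1\}^n\to\{0,1\}^m$ be a random map such that some decoder recovers each $x$ from $f(x,r)$ and $r$ with probability at least $2/3$. If $\mathbb E_r\,\Delta_H(f(x,r),f(y,r))\le C\cdot\Delta_e(x,y)$ for all $x,y$, then $C=\Omega(\log n/\log(2m/n))$.*

Thus length $n^{1+1/\log\log n}$ already allows expansion $(\log\log n)^{O(1)}$, while linear length forces expansion $\Omega(\log n)$. At a polylogarithmic cost, the seed can be removed.

**Theorem 1.3.** *There is a deterministic injective map $f:\{0,1\}^{\le n}\to\{0,1\}^{n^{O(1)}}$ with $\Delta_H(f(x),f(y))\le(\log n)^{O(1)}\cdot\Delta_b(x,y)$ for all $x,y$. It can be computed and inverted in polynomial time.*

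We do not know whether a deterministic map can have expansion $o(\log n)$, or whether $\kappa$ can be replaced by a constant.

**The idea.** An encoding that lists the nodes of a balanced parse tree pays for every level of the tree, since an edit changes a whole root-to-leaf path. We organize the encoding by how often substrings occur, rather than by their length.

Suppose the decoder knows the substrings that occur at least $2\mu$ times. A substring with fewer occurrences can continue in at most one way that occurs at least $\mu$ times. So we list how consecutive minimal rare substrings are joined, and the decoder learns the substrings that occur at least $\mu$ times. An edit can disturb about $\mu$ places in the string. But each listed item occurs at least $\mu$ times, so only a few distinct items change.

We need $O(\log\log n)$ such stages to get from a polylogarithmic threshold down to 1. The very frequent substrings are described level by level, using a threshold that grows with the level. Along a chain of nested substrings the counts decrease while the thresholds increase, so only one level can be at its threshold.

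This plan fails if we count all substrings, because the substrings through one position form too many chains. We therefore count only a special family of *tiles*. The tiles through a position form few chains, and yet every string is built from few tiles.

### 1.2 Related Works

Jowhari's map is based on the embedding of edit distance with moves by Cormode and Muthukrishnan [CM02]. That embedding has exponential dimension, which he reduces by hashing. We know of no earlier deterministic injective map with polynomial length and polylogarithmic expansion.

The map of [CGK15] has two features that ours lack: it is computed in one pass, and with high probability it contracts distances by at most a factor of 2. A two-sided guarantee is impossible with our expansion. Edit distance needs distortion $\Omega(\log n)$ in $\ell_1$ [KR06], and a recent preprint [Ope26] shows that the upper bound $2^{O(\sqrt{\log n\log\log n})}$ of [OR07] is tight up to the constant in the exponent. Theorem 1.1 shows that the cost is far lower when only decodability is required.

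Several of our tools are borrowed. The markers of Section 4 use deterministic coin tossing [CV86], as in locally consistent parsing [MSU97, CM02], and they resemble string synchronizing sets [KK19]. The way tiles jump between scales follows Fenwick's tree [Fen94], and is related to low-hop emulators of a path [FL22]. Recovering a string from the overlaps of its substrings is classical [Ukk92]. We store sets in invertible lookup tables [GM11]. The lower bound in Theorem 1.2 combines an inequality of Krauthgamer and Rabani [KR06] with a counting argument.

### 1.3 Applications of the Main Result

Since the expansion bound holds for every seed, the sender may choose the seed.

**Corollary 1.4.** *There is a deterministic polynomial-time one-way document exchange protocol for strings with $\Delta_b(x,y)\le k$ that sends $O(\kappa\, k\log n)$ bits.*

*Proof.* Alice tries all seeds and finds an $r$ for which $f(x,r)$ decodes to $x$. She sends $r$ and a BCH syndrome of $f(x,r)$ that corrects $O(\kappa k)$ errors. Bob corrects $f(y,r)$ to $f(x,r)$ and decodes. ∎

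For comparison, the deterministic protocols of [CJLW18, Hae19] send $O(k\log^2(n/k))$ bits for ordinary edits. That of [CJLW19], which also searches for a good seed, sends $O(k\log n\log^2\frac{n}{k\log n})$ bits when moves are allowed.

## 2 Preliminaries

Logarithms are binary. The *points* of a string $x$ are $0,1,\dots,|x|$, and $x[a,b)$ is the substring between the points $a$ and $b$. An *occurrence* of $w$ is an interval $[a,b)$ with $x[a,b)=w$. The interval *crosses* the point $p$ if $a<p<b$.

An *antichain* is a set of intervals none of which contains another. Its members have distinct left endpoints and distinct right endpoints, and the two appear in the same order.

We write $v\sqsubseteq w$ if $v$ is a substring of $w$. For a set $\mathcal S$, we write $v\sqsubseteq\mathcal S$ if $v$ is a substring of a member of $\mathcal S$. *Maximal* and *minimal* strings are meant with respect to $\sqsubseteq$.

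Let $\langle\mathcal S\rangle$ be the set of all nonempty prefixes, of length at most $n$, of the strings $uuu\cdots$ with $u\sqsubseteq\mathcal S$ nonempty. If the members of $\mathcal S$ have length at most $n$, then $|\langle\mathcal S\rangle|\le n^3|\mathcal S|$.

The least period of $w$ is $\operatorname{per}(w)$. The periodicity lemma of Fine and Wilf [FW65] gives the following.

**Proposition 2.1.** *If $v\sqsubseteq w$ and $|v|\ge2\operatorname{per}(w)$, then $\operatorname{per}(v)=\operatorname{per}(w)$.*

Let $\ell=\lceil12\log n\rceil$. For $r\in\mathbb F_{2^\ell}$, the Karp–Rabin fingerprint [KR87] of a string $w$ is $\varphi_r(w)=(|w|,\sum_i w_ir^i)$. Two distinct strings of length at most $n$ have the same fingerprint with probability at most $n^{-11}$.

A *collection* $X$ is a multiset of nonempty strings of total length at most $n$. A string is *short* if its length is at most $\log n$, and *long* otherwise. The *count* $c_X(w)$ of a long string is its number of occurrences in the members of $X$. Short strings have count $\infty$. Note that $v\sqsubseteq w$ implies $c_X(v)\ge c_X(w)$.

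## 3 The Basic Embedding

We use the following lemma, which is proved in Section 4.

**Lemma 3.1 (Tiles).** *There is a set of strings of length at most $n$, called tiles, that contains the letters $0$ and $1$ and is recognizable in polynomial time. There are integers*
$$K=O(\log\log n\log^*n),\qquad H=O(\log\log n),\qquad K\le M=O(HK)$$
*such that every string $w$ of length at most $n$ satisfies:*

- **(T1)** *In any antichain of tile occurrences in $w$, at most $K$ members cross any given point.*
- **(T2)** *One can compute from $w$ and $n$, in polynomial time, a factorization of $w$ into at most $H$ pieces, each lying in $\langle\{t\}\rangle$ for some tile $t\sqsubseteq w$.*
- **(T3)** *The set of tiles $t\sqsubseteq w$ has at most $M$ maximal elements.*

By *the pieces of $w$* we mean the factorization in (T2). The empty string has no pieces. If every tile $t\sqsubseteq w$ satisfies $t\sqsubseteq\mathcal S$, then the pieces of $w$ lie in $\langle\mathcal S\rangle$.

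### 3.1 The records

Fix a collection $X$ and write $c=c_X$. A *record* consists of a tag, a string, and a factorization of that string into $O(H)$ factors. The collection has three kinds of records.

**Bases.** The *rank* of a string $w$ is $\lceil\log|w|\rceil$. For $1\le j\le\lceil\log n\rceil$, a *$j$-base* is a maximal element among the tiles of rank $j$ and count at least $Kj$. Its record has tag $(\text{base},j)$. To factor it, split it after $2^{j-1}$ letters and take the pieces of both parts.

Let $\mu^*$ be the least power of two that is at least $K\lceil\log n\rceil$. The other two kinds are defined for each $\mu\in\{1,2,4,\dots,\mu^*/2\}$. There are $O(\log\log n)$ such values.

A *$\mu$-anchor* is a minimal element among the tiles of count less than $2\mu$. Anchors are long, and their occurrences in any string form an antichain. If a string contains no $\mu$-anchor, then all tiles in it have count at least $2\mu$.

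**Links.** A *$\mu$-link* is a string of count at least $\mu$ that contains exactly two occurrences of $\mu$-anchors, one as a prefix and the other as a suffix. Its tag is $(\text{link},\mu,\text{length of the final anchor})$. Its factors are its first letter, the pieces of its interior, and its last letter. The interior contains no $\mu$-anchor.

**Peaks.** A *$\mu$-peak* is a maximal element among the tiles of count at least $\mu$. Its tag is $(\text{peak},\mu)$. Let $[a_1,b_1),\dots,[a_t,b_t)$ be the occurrences of $\mu$-anchors in a peak $U$, from left to right. The factors of $U$ are:

- if $t=0$, the pieces of $U$;
- if $t=1$, the pieces of $U[0,a_1+1)$ and of $U[a_1+1,|U|)$;
- if $t\ge2$, the pieces of $U[0,a_1)$, the single factor $U[a_1,b_t)$, and the pieces of $U[b_t,|U|)$.

In each case, the strings that are split into pieces contain no $\mu$-anchor.

> **Algorithm 1: Basic Embedding Function $f$**
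>
> **Input:** $x\in\{0,1\}^{\le n}$ and a seed $r\in\mathbb F_{2^\ell}$.
>
> 1. Form the records of all bases, links and peaks of the collection $\{x\}$.
> 2. Add a record with tag "root", string $x$, and the pieces of $x$ as factors.
> 3. For each record with string $w$ and factors $w_1,\dots,w_t$, form the *words* $(\text{tag},\varphi_r(w),i,\varphi_r(w_i))$ for $1\le i\le t$. Let $\Phi(x,r)$ be the set of all these words.
>
> **Output:** the characteristic vector of $\Phi(x,r)$.

A word has $O(\log n)$ bits, so the output has polynomial length. The algorithm only examines substrings of $x$ and short strings, so it runs in polynomial time.

No $\mu$-link is a proper prefix of another, since the longer one would contain three anchor occurrences. The same holds for $j$-bases and for $\mu$-peaks, by maximality. So for each $j$ or $\mu$, each kind has at most $n$ long strings and at most $2n$ short ones. Hence there are $O(n\log n)$ records, and
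$$|\Phi(x,r)|=O(n\log^2n).\tag{1}$$

We first prove Item 2 of Theorem 1.1, and then Item 1.

### 3.2 Decoding

**Observation 3.2.** *At most one $\mu$-link begins with a given $\mu$-anchor $A$.*

*Proof.* Suppose two do. Neither is a prefix of the other, so their occurrences start at different points. Each occurs at least $\mu$ times, so $c(A)\ge2\mu$. This contradicts the definition of an anchor. ∎

The *strand* of a $\mu$-link is defined as follows. Start with the link. While the last link used ends with an anchor $A$ such that some $\mu$-link has the form $Az$, append $z$. Stop when there is no such link or the length reaches $n$, and keep at most $n$ letters. The strands can be computed from the $\mu$-links and their tags.

Consider a $\mu$-peak $U$ with $t\ge2$ anchor occurrences. Each $U[a_i,b_{i+1})$ is a $\mu$-link. By Observation 3.2, the factor $U[a_1,b_t)$ is a prefix of a strand.

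The decoder handles the records in batches. For each batch it builds, from the strings already recovered, a list that contains all factors used in that batch.

1. It recovers the $j$-bases for $j=1,2,\dots$ in turn. A tile in either part of a $j$-base has rank $i<j$ and count at least $Kj\ge Ki$. So it is a letter or a substring of an $i$-base. The factors therefore lie in $\langle\mathcal B\rangle$, where $\mathcal B$ consists of the two letters and the bases of smaller rank.

2. Let $\mathcal S_{\mu^*}$ consist of the letters and all bases. For $\mu<\mu^*$, let $\mathcal S_\mu$ be the set of $\mu$-peaks. In both cases every tile $t$ of count at least $\mu$ satisfies $t\sqsubseteq\mathcal S_\mu$. For $\mu=\mu^*/2,\dots,1$, the decoder first recovers the $\mu$-links, whose factors lie in $\langle\mathcal S_{2\mu}\rangle$. It then recovers the $\mu$-peaks, whose factors lie in $\langle\mathcal S_{2\mu}\cup\{\text{strands of }\mu\text{-links}\}\rangle$.

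3. Every tile in $x$ has count at least 1. So the factors of the root record lie in $\langle\mathcal S_1\rangle$.

To recover a batch, the decoder groups its words by their first two fields. It looks up each $\varphi_r(w_i)$ in the list and concatenates the results in the order of $i$. It aborts if a lookup has no unique answer or a size bound is exceeded, so it runs in polynomial time.

The lists described above depend on $x$ but not on $r$. Together with the strings of the records they contain $O(n^4\log^2n)\le n^5$ strings. With probability at least $1-1/n$, the fingerprint is injective on all of them. In that case every batch is recovered correctly, by induction. This proves Item 2.

### 3.3 Expansion

A *cut* splits one member of a collection into two at an interior point $p$. The main step is the following.

**Lemma 3.3.** *If $X'$ is obtained from $X$ by a cut, then their sets of records differ in $O(KM\log\log n)$ records.*

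Let us first derive Item 1. A block edit consists of at most three cuts, the removal or addition of short members, and at most three inverse cuts. Short members affect no count, and hence no record. The root record accounts for two more changes.

Each record gives $O(H)$ words, which depend only on the record and on $r$. So for every $r$, a block edit changes
$$O(KMH\log\log n)=O(K^2H^2\log\log n)=O(\kappa)$$
elements of $\Phi(x,r)$. The triangle inequality gives Item 1.

It remains to prove Lemma 3.3. Write $c=c_X$ and $c'=c_{X'}$. For a long string $w$, the difference $c(w)-c'(w)$ is the number of its occurrences that cross $p$. For a tile this is at most $K$ by (T1), since the occurrences of one string form an antichain.

We begin by bounding how many new maximal tiles can replace one that is lost.

**Claim 3.4.** *Let $U$ be a long tile with $e\ge1$ occurrences crossing $p$. Let $\mathcal V$ be a set of tiles contained in $U$, none a substring of another. Suppose that no member of $\mathcal V$ is a proper substring of a tile $V'\sqsubseteq U$ with $c'(V')\ge c(U)$. Then $|\mathcal V|\le3eM$.*

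*Proof.* Divide $U$ at the $e$ offsets at which its occurrences cross $p$. For each of the $e+1$ parts $Q$, every occurrence of $U$ in $X$ gives its own occurrence of $Q$ in $X'$. So $c'(Q)\ge c(U)$.

A member of $\mathcal V$ that lies in a part $Q$ is therefore maximal among the tiles in $Q$. By (T3) there are at most $(e+1)M$ such members. Every other member has an occurrence in $U$ that crosses a division point. By (T1) there are at most $eK$ of those. ∎

**Claim 3.5.** *Over all ranks together, $O(KM)$ base records change.*

*Proof.* The record of a base depends only on its string, so we count the bases that disappear or appear. Counts do not increase. Hence a $j$-base $U$ of $X$ disappears only if $c(U)\ge Kj>c'(U)$. Call such a base *lost*. It has an occurrence crossing $p$.

We show that the crossing occurrences of all lost bases form an antichain. Suppose a lost $i$-base $V$ is a proper substring of a lost $j$-base $U$. Then $i\le j$, and maximality excludes $i=j$. So
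$$c'(V)\ge c(V)-K\ge c(U)-K\ge K(j-1)\ge Ki,$$
and $V$ is not lost, a contradiction. By (T1), the lost bases have at most $K$ crossing occurrences in total.

A new $j$-base is a proper substring of some $j$-base $U$ of $X$, and $U$ must be lost. The new $j$-bases inside $U$ satisfy the hypothesis of Claim 3.4. Indeed, a tile that contains one of them and is contained in $U$ has rank $j$, and $c(U)\ge Kj$. Summing over $U$ gives at most $3KM$ new bases. ∎

Now fix $\mu$. Call a tile $t$ *dropped* if $c(t)\ge2\mu>c'(t)$. Whether a string is a $\mu$-anchor depends only on which tiles in it have count less than $2\mu$. So a string that contains no dropped tile has the same anchor occurrences with respect to $X$ and $X'$.

**Claim 3.6.** *There is a set $P$ of at most $2\mu K$ points of $X$ with the following property. If a string contains a dropped tile, then each of its occurrences in $X$ crosses a point of $P$.*

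*Proof.* Consider the minimal dropped tiles. Each has an occurrence crossing $p$, and these occurrences form an antichain. So there are at most $K$ such occurrences, and at most $K$ such tiles. Each of these tiles has at most $2\mu-1$ other occurrences. That makes at most $2\mu K$ occurrences in total. Put one interior point of each into $P$. ∎

**Claim 3.7.** *$O(K^2)$ records of $\mu$-links change.*

*Proof.* In either collection, at most $K+1$ link occurrences cross a given point. To see this, note that each is spanned by two consecutive anchor occurrences. If several cross the point, then the initial anchors of all but the leftmost one cross it too, and (T1) applies.

A link of $X$ or of $X'$ that contains a dropped tile has at least $\mu$ occurrences in that collection. Each of them crosses a point of $P$. So each collection has at most $|P|(K+1)/\mu\le2K(K+1)$ such links.

For any other string $w$, the anchor occurrences are unchanged. Its link record changes only if $w$ is a link of $X$ and $c'(w)<\mu$. Then an occurrence of $w$ crosses $p$, so there are at most $K+1$ such strings. ∎

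**Claim 3.8.** *$O(KM)$ records of $\mu$-peaks change.*

*Proof.* The occurrences of the peaks of $X$ form an antichain. A peak that disappears has $c'<\mu$, so it has an occurrence crossing $p$. By (T1) these peaks have at most $K$ crossing occurrences in total.

Every new peak is a substring of a peak that disappears. By Claim 3.4 there are at most $3KM$ new peaks.

A peak of both collections changes its record only if it contains a dropped tile. It then has at least $\mu$ occurrences in $X$, each crossing a point of $P$. By (T1) there are at most $|P|K/\mu\le2K^2$ such peaks. ∎

Summing Claims 3.7 and 3.8 over the $O(\log\log n)$ values of $\mu$ and adding Claim 3.5 proves Lemma 3.3. Given Lemma 3.1, this completes the proof of Theorem 1.1.

## 4 Constructing the Tiles

### 4.1 Markers

Tiles will begin and end at markers. Two features of the markers matter: they are nested across scales, and a left marker is determined by the text to its right, even inside a periodic stretch.

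**Lemma 4.1.** *There is an integer $\lambda\ge100$ with $\lambda=O(\log^*n)$, and a polynomial-time algorithm that assigns to each string $x$ of length at most $n$ sets of points $L_s(x)$, $0\le s\le\log n$, such that:*

1. *$L_0(x)$ contains all points, and $L_s(x)\subseteq L_{s-1}(x)$.*
2. *Any $2^s$ consecutive points include at most two points of $L_s(x)$.*
3. *For every point $a$, some point of $L_s(x)$ lies in $[a,a+40\cdot2^s]$.*
4. *Suppose $w$ occurs in $x$ at $a$, with $|w|\ge\lambda2^s$ and $\operatorname{per}(w)>2^s$. Then $a\in L_s(x)$ if and only if $0\in L_s(w)$.*

*Proof.* We construct $L_s$ from $L_{s-1}$. Put $\tau=2^s$.

**Colours.** Call a point $a$ *periodic* if $a+3\tau\le|x|$ and $\operatorname{per}(x[a,a+3\tau))\le\tau$. Call it *aperiodic* otherwise. These are the two *kinds* of points.

For a periodic point $a$, let $\rho(a)$ be the largest $b$ such that $x[a,b)$ has that same period. Give $a$ the colour $\rho(a)-a$. Give an aperiodic point $a$ the colour $x[a,\min(a+3\tau,|x|))$.

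Two points $a<a'\le a+\tau$ of the same kind have different colours. If they are aperiodic, equal colours would be strings of length $3\tau$ with period $a'-a$, which is impossible. If they are periodic, their windows overlap in at least $2\tau$ letters. By Proposition 2.1 the windows have the same least period, so
$$\rho(a)=\rho(a').\tag{2}$$

**Thinning.** Let $Z$ be a set of points. The *successor* of $a\in Z$ is the next point of $Z$ of the same kind, provided it is at distance at most $\tau$. This splits $Z$ into properly coloured directed paths, with colours of $O(n)$ bits.

Apply the colour reduction of Cole and Vishkin [CV86]. In one iteration, each vertex finds the lowest bit position $i$ at which its colour differs from its successor's, taking $i=0$ if it has no successor. Its new colour is $2i$ plus its own $i$-th bit. After a fixed number $q=O(\log^*n)$ of iterations, this gives a proper colouring with six colours.

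Keep a vertex $a$ in either of two cases:

- it has no successor;
- it is followed by $a^+$ and $a^{++}$, and the colour of $a^+$ exceeds the colours of both $a$ and $a^{++}$.

No two adjacent vertices are kept. Also, every vertex has a kept vertex at most ten steps ahead. Indeed, a sequence over six colours with distinct neighbours and no interior local maximum has at most eleven terms.

We obtain $L_s$ by thinning $L_{s-1}$ twice. Item 1 is clear.

**Items 2 and 3.** By induction, $\tau$ consecutive points include at most four points of $L_{s-1}$. Those of one kind are consecutive on a path. Two thinnings leave at most one of each kind, which gives Item 2. For Item 3, each thinning increases the distance by at most $10\tau$, and $40\cdot2^{s-1}+20\tau=40\tau$.

**Item 4.** Let $\lambda=4q+100$, and use induction on $s$. Call a point $a'$ *relevant* if it can be reached from $a$ by at most $2q+4$ steps to the right, each of length at most $\tau$ and between points of the same kind. One thinning looks at most $q+2$ steps ahead. So whether $a\in L_s$ is determined by the set of relevant points, their initial colours, and their membership in $L_{s-1}$. We show that $w$ determines these data.

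The kinds of all points in $[a,a+(2q+4)\tau]$ are determined by $w$. Hence so is the set of relevant points. Let $a'$ be relevant, and let $w'$ be the suffix of this occurrence of $w$ that starts at $a'$. Then $|w'|\ge\lambda\tau/2$.

If $a$ is aperiodic, so is $a'$. Its colour is a prefix of $w'$, and $\operatorname{per}(w')>\tau$.

If $a$ is periodic, then (2) and $\operatorname{per}(w)>\tau$ give $\rho(a')=\rho(a)<a+|w|$. So $w$ determines the colour of $a'$. Again $\operatorname{per}(w')>\tau$, since otherwise Proposition 2.1 would give $\rho(a')\ge a+|w|$.

In both cases the induction hypothesis applies to $w'$, and it determines whether $a'\in L_{s-1}$. ∎

Define $R_s(x)$ by applying the same construction to the reversal of $x$ and reflecting the result. It has the mirror images of the four properties.

### 4.2 Proof of Lemma 3.1

For $s\ge1$, let $s^-$ be $s$ with the lowest 1 of its binary expansion cleared. Let $0^-=0$. An interval $[a,b)$ of $x$ is an *$s$-frame* if $\lambda2^s\le b-a\le4\lambda2^s$ and
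$$\big(a\in L_{s^-}(x),\ b\in R_s(x)\big)\quad\text{or}\quad\big(a\in L_s(x),\ b\in R_{s^-}(x)\big).$$
The frame is *full* if $a\in L_s(x)$ and $b\in R_s(x)$.

A string $w$ is a *tile of scale $s$* if $\operatorname{per}(w)>2^s$ and $[0,|w|)$ is an $s$-frame of $w$. The tiles are these strings together with the two letters.

By Item 4 of Lemma 4.1, the occurrences in $x$ of tiles of scale $s$ are exactly the $s$-frames of $x$ whose least period exceeds $2^s$. The same holds for full tiles and full frames.

**Proof of (T1).** Take an antichain of tile occurrences that all cross a point $p$. None of them is a letter. Assign a scale $s$ to each, and group them by $d=s-s^-$. This number is zero or a power of two, so there are $O(\log\log n)$ groups.

Fix a group, and let $I$ be a member with the least scale $s$. We claim that every member has either its left endpoint in $L_s$ or its right endpoint in $R_s$, with that endpoint within distance $4\lambda2^s$ of $p$.

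For members of scale $s$, this holds by definition. Let $I'$ have scale $s'>s$. Both scales are odd multiples of $d$, so $(s')^-=s'-d>s$. Since the markers are nested, the left endpoint of $I'$ is in $L_s$ and its right endpoint is in $R_s$. The interval $I'$ crosses $p$ and does not contain $I$. So one of its endpoints lies in $I$, which proves the claim.

By Item 2 of Lemma 4.1 there are $O(\lambda)$ such points. Members of an antichain share no left endpoint and no right endpoint, so the group has $O(\lambda)$ members. Thus $K=O(\lambda\log\log n)$.

The other two properties come from one covering statement.

**Claim 4.2.** *Every string $w$ of length at most $n$ is covered by $H=O(\log\log n)$ intervals $I$, computable in polynomial time. Each $I$ contains a tile occurrence $T$ such that either $I=T$, or $I$ has a period $\pi$ with $|T|\ge2\pi-1$.*

*Proof.* If $|w|<2\lambda$, use single letters. Otherwise choose $J$ with $2\lambda2^J\le|w|<4\lambda2^J$. Put $a_s=\min L_s(w)$ and $b_s=\max R_s(w)$. Then $a_0=0$, and $a_s$ and $|w|-b_s$ are at most $40\cdot2^s$. In particular, $[a_J,b_J)$ is a full $J$-frame.

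For $s\le J$, let $e_s$ be the last point of $R_s(w)$ that is at most $2\lambda2^s$. Then $e_s\ge(2\lambda-40)2^s$. So $[a_{s^-},e_s)$ is an $s$-frame, and it contains $[a_{s^-},a_s)$.

Take these frames for the nonzero terms $s$ of the sequence $J,J^-,(J^-)^-,\dots$. There are $O(\log\log n)$ of them, and they cover $[0,a_J)$. Cover $[b_J,|w|)$ symmetrically.

Let $I$ be one of the chosen frames, with scale $s$ and least period $\pi$. If $\pi>2^s$, take $T=I$. If $\pi=1$, let $T$ be any letter of $I$.

Otherwise choose $t<s$ with $2^t<\pi\le2^{t+1}$. Take the first $2\lambda2^t$ letters of $I$. Move the left endpoint inwards to the nearest point of $L_t(w)$, and the right endpoint inwards to the nearest point of $R_t(w)$. This gives a full $t$-frame $T$ of length at least $\lambda2^t\ge2\pi$. By Proposition 2.1 its least period is $\pi>2^t$, so it is a tile occurrence. ∎

**Proof of (T2).** Trim the intervals of Claim 4.2 to a factorization. A piece taken from an interval $I=T$ is a substring of a tile. In the other case, $T$ contains every rotation of the period of $I$. So the piece is a prefix of $uuu\cdots$ for a substring $u$ of $T$.

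**Proof of (T3).** Let $v$ be a maximal tile in $w$. An occurrence of $v$ either crosses an endpoint of some interval $I$ of the cover, or lies inside one. In the second case we may assume that it shares a letter with the corresponding $T$, by shifting it within $I$ by a multiple of $\pi$ if needed. It then crosses an endpoint of $T$, or lies inside $T$ and equals $T$ by maximality.

So all but $H$ maximal tiles have an occurrence that crosses one of $4H$ points. Occurrences of maximal tiles form an antichain, and (T1) gives $M=H(4K+1)$. This proves Lemma 3.1. ∎

## 5 Reducing the Output Length

### 5.1 The upper bound

Let $N=O(n\log^2n)$ be the bound in (1). Put $t=\log^2n$. Let $B$ be the least power of two that is at least $2tN$, and let $d=\lceil\log\log B\rceil$. Choose $d$ independent functions from a pairwise independent family mapping words to $[B]$. This takes $O(d\log n)$ random bits.

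For each function, build a table of $B$ cells. A cell holds the number and the bitwise XOR of the words of $\Phi(x,r)$ that are mapped to it.

The decoder reads the tables in order. It removes the words already found from the current table, and then reads off every cell that holds exactly one word. Let $u_i$ be the number of words still missing after $i$ tables. Given the earlier tables, the expectation of $u_i$ is at most $u_{i-1}^2/B$. By Markov's inequality, except with probability $d/t$, we have for all $i$
$$\frac{tu_i}{B}\le\Big(\frac{tu_{i-1}}{B}\Big)^2 .$$
Since $tu_0/B\le1/2$, this gives $tu_d/B\le2^{-2^d}\le1/B$, and hence $u_d=0$. Decoding $x$ therefore fails with probability at most $d/t+1/n\le1/\log n$.

For a parameter $T$ with $2\le T\le n$, split each cell into $O(\log n/\log T)$ digits of $\lfloor\log T\rfloor$ bits. Write each digit as a unit vector of length at most $T$. The output has length $O(nT\log^6n)$. Changing one word changes $d$ cells, and so changes $O(d\log n/\log T)$ output bits.

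Take $T=\Theta(m/(n\log^6n))$, small enough for the output to fit, and pad with zeros. Since $m\ge n\log^7n$, we have $\log T=\Omega(\log(m/n))$. This proves Item 1 of Theorem 1.2.

### 5.2 The lower bound

Let $x,y$ be independent uniform strings in $\{0,1\}^n$. For $g:\{0,1\}^n\to\{0,1\}$, let $I_j$ be the probability that flipping bit $j$ of $x$ changes $g(x)$. Let $\sigma$ be the probability that rotating $x$ by one position changes $g(x)$.

We use the Kahn–Kalai–Linial theorem [KKL88, Tal94] in the form
$$\sum_jI_j=\Omega\big(\operatorname{Var}(g)\log(1/\max_jI_j)\big)$$
for nonconstant $g$. The following consequence is due to [KR06]. We include its short proof.

**Lemma 5.1.** $\Pr[g(x)\ne g(y)]\le O(1/\log n)\sum_jI_j+\sqrt n\,\sigma$.

*Proof.* The left side equals $2\operatorname{Var}(g)$. If $\sigma\ge n^{-1/2}$, the claim is trivial. If $\max_jI_j\le n^{-1/8}$, it follows from the theorem above.

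Otherwise, note that cyclically consecutive values $I_j$ differ by at most $2\sigma<2n^{-1/2}$. So $\Omega(n^{3/8})$ of them exceed $n^{-1/8}/2$. Then $\sum_jI_j=\Omega(n^{1/4})$, and the claim follows. ∎

Apply the lemma to each output bit of $f(\cdot,r)$, sum over the bits, and average over $r$. A flip is one edit and a rotation is at most two. Hence
$$\mathbb E\,\Delta_H(f(x,r),f(y,r))=O(Cn/\log n).\tag{3}$$

Let $h=\gamma n/\log(2m/n)$ for a small absolute constant $\gamma>0$. A Hamming ball of radius $h$ in $\{0,1\}^m$ has at most $(em/h)^h\le2^{n/2}$ points.

Fix $y$ and $r$, including any coins of the decoder. Correctly decoded strings have distinct images. So at most $2^{n/2}$ of them are mapped within distance $h$ of $f(y,r)$. The distance in (3) therefore exceeds $h$ with probability at least $2/3-2^{-n/2}$. It follows that $Cn/\log n=\Omega(h)$, which is Item 2 of Theorem 1.2. ∎

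## 6 Removing the Randomness

To prove Theorem 1.3 we replace fingerprints by names that never collide, and that change little when the set of named strings changes.

**Lemma 6.1.** *For sets $V\subseteq\{0,1\}^{\le n}$ of size $n^{O(1)}$, there is a polynomial-time rule that gives the members of $V$ distinct names of $O(\log^2n)$ bits. Adding one string to $V$ changes the names of $O(\log n)$ other members.*

*Proof.* Pad each string $w$ to $w10\cdots0$, of length $n+1$. For a prefix $z$ and a bit $b$, suppose that $a$ members begin with $zb$ and $a'$ members begin with $z\bar b$. Give the pair $(|z|,b)$ to the lexicographically first
$$\min\big(a,\ \max(0,\,2a'-a)\big)$$
members that begin with $zb$. The name of a member is the sorted list of the pairs it receives.

A member receives a pair only when $a<2a'$, that is, when $a<\frac23(a+a')$. This happens at $O(\log n)$ of its prefixes, which bounds the length of its name.

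Suppose two members first differ after $z$. One of them lies on a side with $a\le a'$, so it receives $(|z|,b)$. The other cannot receive this pair, as its bit there is $\bar b$. So the names are distinct.

When a string is added, only its own prefixes $z$ matter. Let $b$ be its bit after $z$, and take $a,a'$ before the addition. If $a\ge2a'$, then both before and after the addition nobody on its side receives a pair at $z$, and everybody on the other side does. The case $a<2a'$ occurs for $O(\log n)$ prefixes. At each of them, both quotas change by at most 2 and ranks shift by at most 1, so $O(1)$ names change. ∎

**Nodes and arcs.** Let $V(x)$ consist of $x$, the two letters, and all full tiles that occur in $x$. We call these strings *nodes*.

By Item 2 of Lemma 4.1, $O(\lambda^2)$ full frames of each scale cross a point. Two strings that differ by a block edit can be cut, at three or fewer points each, into the same parts, apart from one short part of each. So a block edit changes $O(\lambda^2\log n+\log^2n)$ nodes.

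Claim 4.2 also holds with $O(\log n)$ intervals and with every $T$ a full tile or a letter. For this, cover $[0,a_J)$ by the full frames $[a_s,e_s)\supseteq[a_s,a_{s+1})$ for all $s<J$, and treat the right end symmetrically. The rest of the proof is unchanged.

Apply this to both halves of a node $w$ with $|w|\ge2$. It factors $w$ into $O(\log n)$ pieces, in a way that depends only on $w$. The $i$-th piece is a prefix of $uuu\cdots$, where $u$ is a substring of a shorter node $t$. So the piece is specified by $t$ and three integers: the position of $u$ in $t$, the length of $u$, and the length of the piece. We regard $(w,i)$ as an *arc* with *target* $t$.

**Words.** Many arcs may share a target, so we do not store the target's name in all of them. Sort the arcs with a given target lexicographically. The first one points to the target, and each later one points to the previous arc. Name the nodes by Lemma 6.1, and name an arc $(w,i)$ by the name of $w$ together with $i$.

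For each arc, form a word consisting of its name, its three integers and its pointer. Three more words give the names of $0$, $1$ and $x$. From these words one recovers the target of every arc, and then every node, working upwards from the letters.

Each node's name appears in $O(\log n)$ words. Adding or removing an arc redirects at most one other pointer. So we have a set of at most $N=n^{O(1)}$ words, each of $W=O(\log^2n)$ bits, and a block edit changes $(\log n)^{O(1)}$ of them.

**Storing the words.** Guruswami, Umans and Vadhan [GUV09] construct an explicit bipartite graph with left side $\{0,1\}^W$, left degree $D=O((W\log N)^2)$, and at most $D^2N^2$ right vertices. In this graph every left set $S$ of size at most $N$ has at least $\frac34D|S|$ neighbours.

At each right vertex, store the number and the XOR of the adjacent words of our set. Every nonempty $S$ of size at most $N$ has a right vertex adjacent to exactly one of its members. So the words can be read off and removed one at a time. The output has polynomial length, and changing one word changes $O(DW)$ bits. This proves Theorem 1.3. ∎

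## 7 Non-binary Alphabets

Theorems 1.1 and 1.3 extend to alphabets of size $n^{O(1)}$. Write each symbol as a block of $O(\log n)$ bits, and apply the theorems to the resulting binary strings of length $O(n\log n)$. An insertion, deletion or substitution of a symbol, or a move of a substring, becomes $O(1)$ block edits.
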